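\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\dd{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Spherelet Distance Error Bounds from an Energy Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Distances along a manifold can be estimated by projecting nearby points onto a tangent sphere, measuring arcs on that sphere, and adding these arcs along shortest paths in a graph. Li and Dunson introduced this estimator and bounded its error. Their analysis uses separate coordinate calculations for curves, hypersurfaces and general submanifolds, followed by a sampling theorem from the Isomap literature. This article gives a simpler, self-contained proof. One integration by parts expresses the error in the squared distance exactly, and inserting leading terms gives all three local theorems at once. No frames or trigonometric expansions are needed, and the cubic error coefficient is obtained in every codimension. The global bound follows by a short induction.
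\vspace{0.5cm}

\section{Introduction}

When data lie on a curved submanifold $M\subset\RR^D$, the natural distance between two observations is the length of the shortest path joining them inside $M$. The usual estimate comes from Isomap \citep{tenenbaum2000}: join neighboring observations by straight segments and compute shortest paths in the resulting graph. Its error has a local part, since a chord is shorter than its arc, and a global part, since a path in the graph must pass through the sample.

Both parts are well understood. A geodesic of length $s$ exceeds its chord by $O(s^3)$; see \citet{smolyanov2007} and \citet{malik2019}. The cost of passing through the sample was bounded by \citet{bernstein2000}, with later treatments by \citet{arias2019} and \citet{trosset2020}. More recently, \citet{arias2020} compared distances on two nearby surfaces using the Lipschitz constant of the nearest point projection. That comparison yields inequalities, but not the leading error coefficient.

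\citet{li2019} replaced chords by arcs on the approximating spheres, or spherelets, of \citet{li2018}. Their main result is the error analysis of this estimator. The local error is $O(s^4)$ for plane curves, has an explicit cubic term for hypersurfaces, and is $O(s^3)$ in general (their Theorems 2--4), and this leads to a two-sided bound on the graph distance (their Theorem 5). To our knowledge, theirs is the only existing proof. For curves, and again for hypersurfaces, they choose an adapted frame, solve for a cubic Taylor coefficient of the geodesic, find the tangent of the central angle from an auxiliary intersection point, and compose power series. A third argument treats higher codimension and gives only the order of the error.

We avoid computing the angle at all. The geodesic on the manifold and the geodesic on the sphere are both run over the time interval $[0,1]$, so that their squared lengths equal their energies. Energy is quadratic, so the difference has an exact expansion, and the nearest point property removes its boundary term. What remains is already of the size of the error and is needed only to leading order. This single calculation replaces the three earlier ones, and it is the source of the simplification. We also prove the passage to graph distances in full, so none of the results cited above is used. Two of the original statements need corrections concerning their constants, which are explained in Section~\ref{sec:error}.

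\section{Methodology}

Let $M$ be a smooth, compact, connected $d$ dimensional submanifold of $\RR^D$, with $1\le d<D$ and possibly with boundary. Its intrinsic distance is $d_M$. By a geodesic we mean a curve in $M$ whose acceleration is normal to $M$; such a curve has constant speed. We call $M$ geodesically convex if any two points $x,y$ are joined by a geodesic of length $d_M(x,y)$, which is automatic when there is no boundary. This section recalls the estimators of \citet{li2019}.

\subsection{Local Estimation}

A tangent sphere at $x\in M$ is a $d$ dimensional sphere $S$ through $x$ whose tangent space there is $T_xM$. Write $c$ for its center, $r$ for its radius, and $x+V$ for the $d+1$ dimensional affine space containing it. Its curvature vector
$$b=(c-x)/r^2$$
is normal to $M$ at $x$. To include points of zero curvature, we also allow $S=x+T_xM$, with $r=\infty$ and $b=0$.

For $y\in M$, let $\hat y$ be a point of $S$ nearest to $y$, with ties broken arbitrarily. The spherical distance $d_S(x,y)$ is the length of a shortest path in $S$ from $x$ to $\hat y$.

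\subsection{Global Estimation}

Suppose a tangent sphere has been chosen at each point, and let $G$ be a graph on a finite sample $X\subset M$. An edge $xy$ receives the weight $d_S(x,y)$, the weight $d_S(y,x)$, or their average; our results hold for each convention. The graph spherical distance $d_{SG}(x,y)$ is the least total weight of a path from $x$ to $y$ in $G$.

\section{Error Analysis}\label{sec:error}

We state the local results first and then the global one, leaving the proofs to the Appendix. All radii are at least some fixed $r_{\min}>0$. The notation $O(s^k)$ stands for a scalar or vector of norm at most $Ks^k$, where $K$ depends only on $M$ and $r_{\min}$. In particular, all estimates are uniform in the base point and the direction.

\subsection{Local Error}\label{sec:local}

Let $\gamma:[0,1]\to M$ be a geodesic from $x$ to $y$ of length $s=d_M(x,y)>0$, and let $\sigma:[0,1]\to S$ be a geodesic of $S$ from $x$ to $\hat y$ of length $\ell=d_S(x,y)$. Their speeds are $s$ and $\ell$, and their initial accelerations are
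$$\gamma''(0)=s^2a,\qquad \sigma''(0)=\ell^2b,$$
where $a\perp T_xM$ is the curvature vector of $\gamma$ at $x$. The analysis rests on the following exact formula.

\begin{proposition}\label{prop:energy}
With $w=\gamma-\sigma$,
\begin{equation}\label{eq:energy}
s^2-\ell^2=\int_0^1\left(\|w'\|^2-2\,w\cdot\sigma''\right)\dd t.
\end{equation}
\end{proposition}

This is the classical first variation of energy with its quadratic remainder retained. We describe its consequences in increasing generality, beginning with curves. The osculating circle of a curve is the tangent sphere with $b=a$.

\begin{theorem}[Li and Dunson, Theorem 2]\label{thm:curve}
If $M$ is a curve and $S$ is its osculating circle at $x$, then
$$d_S(x,y)=s+O(s^4).$$
\end{theorem}

The curve need not be planar. Next let $M$ be a hypersurface with unit normal $\boldsymbol n$ at $x$, and let $\kappa_1$ and $\kappa_2$ be its smallest and largest normal curvatures there. Then $a=\kappa_y\boldsymbol n$ for some $\kappa_y\in[\kappa_1,\kappa_2]$. Choose $\kappa_0\in[\kappa_1,\kappa_2]$ and take the tangent sphere with $b=\kappa_0\boldsymbol n$.

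\begin{theorem}[Li and Dunson, Theorem 3]\label{thm:hyper}
For a hypersurface with this choice of sphere,
$$d_S(x,y)=s-\frac16(\kappa_y-\kappa_0)(\kappa_y-2\kappa_0)s^3+O(s^4).$$
\end{theorem}

The factor $-1/6$ occurs in the calculation of \citet{li2019}, but is dropped from its last line and from their statement. Our center $x+\boldsymbol n/\kappa_0$ is likewise the one their calculation uses, although their text prints a minus sign. Their corollary is unaffected.

\begin{corollary}\label{cor:hyper}
In Theorem~\ref{thm:hyper}, the error $d_S(x,y)-s$ is
\begin{enumerate}[(1)]
\item $O(s^4)$ when $\kappa_y\in\{\kappa_0,2\kappa_0\}$;
\item $O(\bar r s^3)$ when $\kappa_2-\kappa_1<\bar r$ and $s\le\bar r$.
\end{enumerate}
\end{corollary}

All of these are instances of one formula, valid in any dimension and codimension.

\begin{theorem}\label{thm:general}
For every tangent sphere at $x$,
$$d_S(x,y)=s-\frac16\,(a-b)\cdot(a-2b)\,s^3+O(s^4).$$
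In particular, $d_S(x,y)=s+O(s^3)$.
\end{theorem}

The last assertion is Theorem 4 of \citet{li2019}.

\subsection{Global Error}

Because the local estimate is uniform, it controls the relative error on all edges of the graph simultaneously. This gives the global bound.

\begin{theorem}[Li and Dunson, Theorem 5]\label{thm:global}
Let $M$ be geodesically convex. There is a constant $C$, depending only on $M$ and $r_{\min}$, such that for all $x,y\in M$,
\begin{equation}\label{eq:C}
|d_S(x,y)-d_M(x,y)|\le C\|x-y\|^2d_M(x,y)\le Cd_M^3(x,y).
\end{equation}
Fix any such $C$, let $\epsilon_{\max}>0$ and $0<\delta<\epsilon_{\min}/4$, and assume that
\begin{enumerate}
\item distinct vertices at Euclidean distance at most $\epsilon_{\min}$ are adjacent;
\item adjacent vertices are at Euclidean distance at most $\epsilon_{\max}$;
\item every point of $M$ is within intrinsic distance $\delta$ of a vertex.
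\end{enumerate}
Then all vertices $x,y$ satisfy
$$(1-\lambda_1)d_M(x,y)\le d_{SG}(x,y)\le(1+\lambda_2)d_M(x,y),$$
with
$$\lambda_1=C\epsilon_{\max}^2,\qquad
\lambda_2=\frac{4\delta}{\epsilon_{\min}}+C\epsilon_{\max}^2+\frac{4C\delta\epsilon_{\max}^2}{\epsilon_{\min}}.$$
\end{theorem}

To define $d_{SG}(x,y)$ for arbitrary $x,y\in M$, add them as vertices with edges obeying conditions 1 and 2. Condition 3 persists, so the same bounds hold. The lower bound on the radii is no additional restriction: since $d_S\le\pi r$, it is forced by the uniform cubic error bound that Li and Dunson use.

The choice of $C$ needs a comment. The original proof takes $C$ from the bound $|d_S-d_M|\le Cd_M^3$ and then treats $\epsilon_{\max}$ as a bound on the intrinsic length of an edge. If condition 2 is read intrinsically, our proof works unchanged for every such $C$. With the Euclidean condition as stated, $C$ may have to be enlarged, as in \eqref{eq:C}. The example in Section~\ref{sec:example} shows that the conclusion can fail otherwise.

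\section{Discussion}

The two terms of \eqref{eq:energy} explain the form of the local error. The first measures how the two velocities separate, and contributes $\|a-b\|^2$. The second measures displacement toward the center of the sphere, where projection magnifies lengths, and contributes $-(a-b)\cdot b$. Both vanish for the osculating circle, and they cancel when $a=2b$. The latter case reflects the inscribed angle theorem: a circle with diameter $xc$ projects from $c$ onto $S$ without changing arc length.

As in \citet{li2019}, the theorems concern spheres that are exactly tangent to $M$, and do not cover the statistical error of fitting a sphere to data. The proof of Proposition~\ref{prop:energy} uses neither tangency nor roundness, so the identity remains available for fitted spheres through $x$ and for other approximating surfaces. We leave error bounds in those settings to future work.

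\begin{thebibliography}{}

\bibitem[Absil and Malick(2012)]{absil2012}
Absil, P.-A. and Malick, J. (2012).
\newblock Projection-like retractions on matrix manifolds.
\newblock {\em SIAM Journal on Optimization}, 22(1):135--158.

\bibitem[Arias-Castro and Chau(2020)]{arias2020}
Arias-Castro, E. and Chau, P.~A. (2020).
\newblock Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting.
\newblock {\em arXiv preprint arXiv:2011.12478}.

\bibitem[Arias-Castro and Le~Gouic(2019)]{arias2019}
Arias-Castro, E. and Le~Gouic, T. (2019).
\newblock Unconstrained and curvature-constrained shortest-path distances and their approximation.
\newblock {\em Discrete \& Computational Geometry}, 62(1):1--28. arXiv:1706.09441.

\bibitem[Bernstein et~al.(2000)]{bernstein2000}
Bernstein, M., de~Silva, V., Langford, J.~C., and Tenenbaum, J.~B. (2000).
\newblock Graph approximations to geodesics on embedded manifolds.
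\newblock Technical report, Stanford University.

\bibitem[Li and Dunson(2019)]{li2019}
Li, D. and Dunson, D.~B. (2019).
\newblock Geodesic distance estimation with spherelets.
\newblock {\em arXiv preprint arXiv:1907.00296}.

\bibitem[Li et~al.(2018)]{li2018}
Li, D., Mukhopadhyay, M., and Dunson, D.~B. (2018).
\newblock Efficient manifold and subspace approximations with spherelets.
\newblock {\em arXiv preprint arXiv:1706.08263}.

\bibitem[Malik et~al.(2019)]{malik2019}
Malik, J., Shen, C., Wu, H.-T., and Wu, N. (2019).
\newblock Connecting dots: from local covariance to empirical intrinsic geometry and locally linear embedding.
\newblock {\em Pure and Applied Analysis}, 1(4):515--542.

\bibitem[Narasimhan and Smid(2007)]{narasimhan2007}
Narasimhan, G. and Smid, M. (2007).
\newblock {\em Geometric Spanner Networks}.
\newblock Cambridge University Press.

\bibitem[Smolyanov et~al.(2007)]{smolyanov2007}
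Smolyanov, O.~G., von Weizs{\"a}cker, H., and Wittich, O. (2007).
\newblock Chernoff's theorem and discrete time approximations of {B}rownian motion on manifolds.
\newblock {\em Potential Analysis}, 26(1):1--29.

\bibitem[Tenenbaum et~al.(2000)]{tenenbaum2000}
Tenenbaum, J.~B., de~Silva, V., and Langford, J.~C. (2000).
\newblock A global geometric framework for nonlinear dimensionality reduction.
\newblock {\em Science}, 290(5500):2319--2323.

\bibitem[Trosset and B{\"u}y{\"u}kba{\c s}(2020)]{trosset2020}
Trosset, M.~W. and B{\"u}y{\"u}kba{\c s}, G. (2020).
\newblock Rehabilitating {I}somap: {E}uclidean representation of geodesic structure.
\newblock {\em arXiv preprint arXiv:2006.10858}.

\end{thebibliography}

\section{Appendix}

\subsection{Energy identity}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
At every time $t$ we have $s^2=\|\sigma'+w'\|^2=\ell^2+\|w'\|^2+2\,w'\cdot\sigma'$. Integrate over $[0,1]$, treating the last term by parts. The boundary term $2[w\cdot\sigma']_0^1$ vanishes, because $w(0)=0$ and because $w(1)=y-\hat y$ is normal to $S$ at the nearest point $\hat y$.
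\end{proof}

\subsection{Local estimation error}

We first check that the two geodesics start with almost the same velocity, and then substitute into \eqref{eq:energy}. When $\gamma$ is a straight line, the first step is the known fact that nearest point projection agrees with the exponential map to second order \citep{absil2012}. Since $s$ is at most the diameter of $M$, higher powers of $s$ can always be absorbed into lower ones.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $x\in S$, we have $\|\hat y-x\|\le2\|y-x\|\le2s$. A shortest arc in $S$ is at most $\pi/2$ times its chord, so $\ell\le\pi s$ and $\|\sigma'''\|=\ell^3/r^2=O(s^3)$. Also $a=O(1)$ and $\gamma'''=O(s^3)$, because the derivatives of unit speed geodesics are continuous functions on the compact unit tangent bundle of $M$. Thus, on $[0,1]$,
\begin{equation}\label{eq:acc}
\gamma''=s^2a+O(s^3),\qquad \sigma''=\ell^2b+O(s^3).
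\end{equation}

\emph{Step 1: $w'(0)=O(s^3)$.} Let $P$ be the orthogonal projection onto $T_xM$. As $Pa=Pb=0$, \eqref{eq:acc} gives $Pw''=O(s^3)$. As $w(0)=0$ and $w'(0)\in T_xM$, it follows that
$$w'(0)=Pw(1)+O(s^3).$$
The point $x+\gamma'(0)$ is within $O(s^2)$ of $y$ and within $s^2/(2r)$ of $S$, so $\|w(1)\|=\operatorname{dist}(y,S)=O(s^2)$. If $r=\infty$, then $Pw(1)=0$. Otherwise the component of $w(1)$ in $V\supset T_xM$ is a multiple of the radius $\hat y-c$. This radius has length $r$, while $P(\hat y-c)=P(\hat y-x)$ has length at most $\ell$. Hence $\|Pw(1)\|\le(\ell/r)\|w(1)\|=O(s^3)$, as required.

\emph{Step 2: substitution.} The initial speeds are $s$ and $\ell$, so $|s-\ell|\le\|w'(0)\|=O(s^3)$. We may therefore replace $\ell^2$ by $s^2$ in \eqref{eq:acc}. Integrating $w''=s^2(a-b)+O(s^3)$ from $0$ gives
$$w'(t)=ts^2(a-b)+O(s^3),\qquad w(t)=\tfrac12t^2s^2(a-b)+O(s^3).$$
Now \eqref{eq:energy} reads
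$$s^2-\ell^2=s^4\left\{\|a-b\|^2-(a-b)\cdot b\right\}\int_0^1t^2\dd t+O(s^5)
=\frac{s^4}{3}(a-b)\cdot(a-2b)+O(s^5).$$
The left side is $2s(s-\ell)-(s-\ell)^2=2s(s-\ell)+O(s^6)$. Divide by $2s$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:curve} and \ref{thm:hyper} and Corollary~\ref{cor:hyper}]
In Theorem~\ref{thm:general}, put $b=a$ for curves, and $a=\kappa_y\boldsymbol n$, $b=\kappa_0\boldsymbol n$ for hypersurfaces. In part (1) of the corollary the cubic term is zero. In part (2) we have $|\kappa_y-\kappa_0|<\bar r$, $\kappa_y-2\kappa_0=O(1)$ and $s^4\le\bar rs^3$.
\end{proof}

\subsection{Global estimation error}

The lower bound is obtained as in \citet{li2019}. For the upper bound they invoke \citet{bernstein2000}, whose proof subdivides a geodesic. We use induction on distance, a standard device for geometric spanners \citep{narasimhan2007}. The ratio $\epsilon/(\epsilon-2\delta)$ below also arises in the subdivision argument; see \citet{trosset2020}.

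\begin{proof}[Proof of Theorem~\ref{thm:global}]
Write $s=d_M(x,y)$. By \eqref{eq:acc}, $\|x-y\|=s+O(s^2)$, so there is $s_0>0$ such that $s/\|x-y\|\le2$ whenever $0<s<s_0$. On the compact set of pairs with $s\ge s_0$ this ratio is continuous, hence bounded. Thus the $O(s^3)$ bound of Theorem~\ref{thm:general} gives \eqref{eq:C}.

By \eqref{eq:C} and condition 2, the weight of each edge is between $1-\lambda_1$ and $1+\lambda_1$ times the intrinsic distance between its ends. If $\lambda_1<1$, summing along any path and using the triangle inequality gives the lower bound. If $\lambda_1\ge1$, that bound is trivial.

For the upper bound, put $\epsilon=\epsilon_{\min}$. Since $\delta<\epsilon/4$,
$$L:=(1+\lambda_1)\frac{\epsilon}{\epsilon-2\delta}\le(1+\lambda_1)\left(1+\frac{4\delta}{\epsilon}\right)=1+\lambda_2.$$
Fix $y$. We prove $d_{SG}(x,y)\le Ls$ by induction over the finitely many vertices $x$, ordered by $s=d_M(x,y)$. If $s\le\epsilon$, then $x=y$ or $xy$ is an edge, and the claim holds. Otherwise, travel a distance $\epsilon-\delta$ from $x$ along a shortest geodesic to $y$, and choose a vertex $z$ within intrinsic distance $\delta$ of the point reached. Then
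$$d_M(x,z)\le\epsilon,\qquad d_M(z,y)\le s-(\epsilon-2\delta)<s.$$
So $xz$ is an edge and the induction hypothesis applies to $z$, giving
\[
d_{SG}(x,y)\le(1+\lambda_1)\epsilon+L\{s-(\epsilon-2\delta)\}=Ls.\qedhere
\]
\end{proof}

\subsection{Choice of the constant}\label{sec:example}

The following example, which is not needed for the proofs, shows that $|d_S-d_M|\le Cd_M^3$ alone does not give the lower bound of Theorem~\ref{thm:global} with the same $C$. Let $M$ be the unit circle, and at $x$ use the tangent circle with center $-2x$ and radius $3$. For $0\le s\le\pi$,
$$\ell=3\arctan\frac{\sin s}{2+\cos s},\qquad
\frac{\mathrm d}{\mathrm ds}(s-\ell)=\frac{2(1-\cos s)}{5+4\cos s}\ge0.$$
For $s\le2\pi/3$ the derivative is at most $s^2/3$, so $s-\ell\le s^3/9$. For larger $s$ we have $s-\ell\le s\le9s^3/(4\pi^2)$. Hence the cubic bound holds with $C=9/(4\pi^2)$. Take the complete graph on a fine sample containing an antipodal pair, with $\epsilon_{\min}=\epsilon_{\max}=2$. Then $C\epsilon_{\max}^2=9/\pi^2<1$, yet $d_{SG}(x,-x)=0$.

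\end{document}
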